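# Multiple-capture sampling and the minimal subsample size for convex M-estimation with big data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capture–recapture subsampling combines a pilot sample, a refined Poisson sample and a few full-data moments. We determine what this strategy can achieve with any number $K$ of captures, for $N$ records and $q$ parameters. The loss may be any convex function, provided that the full-data risk lies between two known quadratics over a stated range of distances. First, we construct a sampling plan under which every capture multiplies the error by $\sqrt{q/n}$, where $n$ is the subsample size, up to the condition number and powers of $K$ and $\log(2q)$. The only auxiliary information is the mean score. Second, we prove a nearly matching worst-case lower bound for all adaptive Poisson plans, all estimators and all additive summaries of limited length. The length may be exponential in $q$. Third, for a fixed condition number and $K\le\log N$, we show that the least subsample size $n\ge q$ that guarantees full-data precision is $q(N/q)^{1/K}$, up to a power of $\log N$. For fixed $q$ and $K\ge2$, under a standard local expansion of the loss, $n/N^{1/K}\to\infty$ suffices for asymptotic equivalence to the full-data estimator.

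*Keywords:* Auxiliary information; Big data; Capture–recapture sampling; M-estimation; Minimax lower bound; Sample size formula.

## 1 Introduction

Subsampling replaces a large optimization problem by a small one, and usually pays for this in precision. Optimal sampling plans (Wang, Zhu and Ma, 2018; Wang and Ma, 2021) reduce the asymptotic variance, but the error remains of order $n^{-1/2}$ for a subsample of size $n$.

Fan, Liu, Liu and Qin (2022) added a second resource: full-data moments, which are cheap to compute. They treated general convex losses, viewed the pilot and refined samples as two captures, and incorporated the moments by empirical likelihood weighting. Their plan samples a record according to the part of its score that the moments leave unexplained. They also raised the problem of finding the smallest subsample with a guaranteed precision, and noted that more than two captures could be used. We solve this problem for any number of captures, in the minimax sense and up to logarithmic factors.

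Faster rates than $n^{-1/2}$ are known in special cases. For smooth criteria in fixed dimension, Su, Wang and Wang (2023) use estimated optimal moments, and Su and Wang (2024) use a one-step correction to obtain the rate $\max(n^{-1},N^{-1/2})$. Full efficiency then follows from $n\gg\sqrt N$. For quantile regression in fixed dimension, Portnoy and Koenker (1997) reduce the computation to problems of size about $N^{2/3}$. For least squares, iterated sketches of size roughly $q$ converge geometrically (Pilanci and Wainwright, 2016). For a scalar quantile, Munro and Paterson (1980) studied the trade-off between passes and storage.

The closest techniques come from sparsification. Jambulapati, Lee, Liu and Sidford (2023a,b) approximate sums of norms, and of generalized linear losses, by nearly $q$ terms. Their second paper combines multiscale weights with iterative refinement. It needs approximate symmetry and growth conditions on each summand, which the one-sided remainders of the check loss violate. Raj, Musco and Mackey (2019) localize sensitivity sampling to a ball. Chen, Fu, Tu and Zhang (2026) analyze subgradient methods for nonsmooth empirical risks under conditions imposed only above a small scale, as ours are.

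This paper has three main results.

1. We give an explicit sampling plan under which the gains from successive captures multiply. Each individual loss need only be convex, and the subsample size is nearly linear in $q$.
2. We show that, in the worst case, no adaptive choice of Poisson plans, additive summaries and estimator does substantially better. Exponentially many moments are worth little more than the $q$ coordinates of the mean score.
3. Together these results give the sample size formula $q(N/q)^{1/K}$, in the sense made precise in Theorem 5.

Section 2 presents the plan and the estimator. Section 3 gives the lower bound, and Section 4 the sample size formula. Section 5 discusses their scope. All proofs are in the supplementary material that follows it.

## 2 Estimation under multiple-capture sampling

### 2.1 Setup

The big data are $Z_1,\dots,Z_N$. The loss $\ell(z,\theta)$ is finite, measurable in $z$ and convex in $\theta\in\mathbb R^q$. Let $\psi(z,\theta)$ be a measurable subgradient. Write
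$$R_N(\theta)=\frac1N\sum_{i=1}^N\ell(Z_i,\theta),$$
and let $\hat\theta_N$ minimize $R_N$. For i.i.d. data, $\theta_0$ minimizes the population risk $R$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

A *$K$-capture scheme with budget $n$ and $b$ bits* works as follows. Before capture $k$, the analyst chooses two measurable functions of a record:

- an inclusion probability $\pi_k(z)$;
- an auxiliary function $h_k(z)$, with values in an abelian group of order at most $2^b$.

These choices may depend on everything seen so far and on private randomness. Each record is then sampled independently with probability $\pi_k(Z_i)$. The analyst receives the values of the sampled records and the full-data total $\sum_i h_k(Z_i)$.

The scheme *succeeds at precision $d$* for a target if it samples at most $n$ records in all and its final estimate is within distance $d$ of the target.

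The group formulation covers any vector of moments computed in fixed-point arithmetic. Some limit on precision is needed, because one exact real total can encode an entire histogram.

### 2.2 The sampling plan

Given a current estimate $\tilde\theta$, put $g_i=\psi(Z_i,\tilde\theta)$ and $\bar g=N^{-1}\sum_i g_i$. Define the remainders
$$f_i(x)=\ell(Z_i,\tilde\theta+x)-\ell(Z_i,\tilde\theta)-g_i^\top x,\qquad \bar f=\frac1N\sum_i f_i .$$
Each $f_i$ is convex and nonnegative, with $f_i(0)=0$.

Let $T$ be the power of two in $[6\sqrt q,12\sqrt q)$. Let $\mathcal T=\{1,2,4,\dots,T\}$ and $\Lambda=|\mathcal T|$, so that $\Lambda\asymp\log(2q)$. Let $U$ be uniform on the unit sphere. For a radius $r$, a curvature bound $A$ and a nominal size $n_0$, the plan is
$$w_i=\sum_{t\in\mathcal T}\frac{\mathbb E_U f_i(trU)}{At^2r^2},\qquad \pi_i=\min\Big(1,\frac{n_0w_i}{\Lambda N}\Big).\tag{1}$$
The probability $\pi_i$ is computed from record $i$ alone. For a loss that depends on $\theta$ through a linear predictor, this takes $O(q)$ operations and $\Lambda$ one-dimensional integrals.

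With inclusion indicators $D_i$, the next estimate minimizes the convex function
$$\hat R(\theta)=\bar g^\top(\theta-\tilde\theta)+\hat f(\theta-\tilde\theta),\qquad \hat f=\frac1N\sum_{i:D_i=1}\frac{f_i}{\pi_i}.\tag{2}$$
This is the difference estimator of survey sampling. The same correction underlies variance-reduced optimization (Johnson and Zhang, 2013) and surrogate likelihoods (Jordan, Lee and Yang, 2019). The new ingredient is plan (1), together with the following bound.

**Theorem 1.** *Fix the data. Suppose that $\bar f(x)\le A\|x\|^2$ for $r\le\|x\|\le Tr$. Then $\sum_i\pi_i\le n_0$. Let $\|x_0\|\le r/2$, $\rho>0$, $u\ge1$ and $n_0\ge Cq\Lambda^3u$. With probability at least $1-e^{-u}$,*
$$\sup_{\|x\|\le r/2,\ \|x-x_0\|\le\rho}\big|(\hat f-\bar f)(x)-(\hat f-\bar f)(x_0)\big|\le CAr\rho\sqrt{\frac{q\Lambda^5u}{n_0}} .$$

The hypothesis concerns only the average remainder, and the error is proportional to $r$. The median shows why unequal probabilities matter here. Its score changes only on a fraction of order $r$ of the records. Uniform sampling therefore has noise of order $\sqrt{r/n_0}$, whereas sampling those records gives $r/\sqrt{n_0}$.

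### 2.3 Repeated captures

**Assumption 1.** There are a point $\theta_*$, a starting value $\theta^{(0)}$ and known constants $0<\mu\le L$, $r_0>0$ and $0\le\delta\le r_0$ such that $\|\theta^{(0)}-\theta_*\|\le r_0$ and
$$R_N(\theta)-R_N(\theta_*)\ge\mu\|\theta-\theta_*\|^2\quad\text{for }\delta\le\|\theta-\theta_*\|\le r_0,$$
$$R_N(\theta)-R_N(\theta_*)\le L\|\theta-\theta_*\|^2\quad\text{for }\delta\le\|\theta-\theta_*\|\le50\sqrt q\,r_0 .$$

Nothing is required below the scale $\delta$, so $R_N$ may be piecewise linear.

Choose $\gamma\in(0,1]$ and set $\rho_k=\max(\gamma^kr_0,\delta)$. In capture $k$, apply (1) with
$$\tilde\theta=\theta^{(k-1)},\qquad r=4\rho_{k-1},\qquad A=4L,\qquad n_0=n/(2K).$$
Let $\theta^{(k)}$ be any minimizer of (2). If there is none, keep the previous estimate.

**Theorem 2.** *Fix data satisfying Assumption 1, and let $a\in(0,1)$. If*
$$n\ge C\,(L/\mu)^2\,\gamma^{-2}\,q\Lambda^5K\log(6K/a),\tag{3}$$
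*then, with probability at least $1-a$, the scheme succeeds at precision $\max(\gamma^Kr_0,\delta)$ for $\theta_*$. This holds with the exact $\bar g$, and also with an additive summary of $Cq\log\{2NqL/(\mu\gamma)\}$ bits per capture.*

### 2.4 Independent and identically distributed data

In fixed dimension we use the local condition of Fan et al. (2022), without its inverse probability moment.

**Assumption 2.** Near $t=0$, $\ell(z,\theta_0+t)=\ell(z,\theta_0)+\dot\ell(z)^\top t+\xi(z,t)$. Here $\mathbb E\dot\ell(Z)=0$, $\mathbb E\|\dot\ell(Z)\|^2<\infty$ and $\mathbb E\xi^2(Z,t)=o(\|t\|^2)$. Moreover, $\mathbb E\xi(Z,t)=t^\top Vt/2+o(\|t\|^2)$ for a positive-definite matrix $V$.

**Theorem 3.** *Let the records be i.i.d.*

*(a) Fix $q$, $K\ge2$, and a distribution and loss satisfying Assumption 2. Suppose that $n\le N$ and $n/N^{1/K}\to\infty$. Take one uniform capture followed by $K-1$ captures of the form (1)–(2), with exact mean scores. There is a tuning, depending only on $(n,N,K)$, for which the budget is respected with probability tending to one and the final estimate satisfies*
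$$\sqrt N(\hat\theta-\hat\theta_N)\to0\quad\text{in probability}.$$

*(b) Let $q$ be arbitrary, and let $\ell(z,\theta)=\ell_0(x^\top\theta,y)$, where $\ell_0$ is convex and 1-Lipschitz in its first argument. Suppose that $\mathbb E\|X\|^2\le q$ and $\|\theta^{(0)}-\theta_0\|\le r_0$. Suppose that $R(\theta)-R(\theta_0)$ is at least $2\mu\|\theta-\theta_0\|^2$ within distance $r_0$ of $\theta_0$, and at most $L\|\theta-\theta_0\|^2/2$ everywhere. Assume that $\delta=16(\mu a)^{-1}\sqrt{q/N}\le r_0$, and take $\gamma=(\delta/r_0)^{1/K}$. Under (3), the scheme succeeds at precision $\delta$ for $\theta_0$ with probability at least $1-2a$.*

For example, three captures give a fully efficient quantile regression estimator from $n\gg N^{1/3}$ records, under Assumption 2.

## 3 Near optimality of the scheme

An analyst might hope to improve on Theorem 2 by using Hessians or higher moments, or by choosing a better plan. The next theorem limits all such improvements.

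**Theorem 4.** *Let $K,b\ge1$, $n\ge q$ and $N\ge\max(q,3)$. Put*
$$H=(2K\log N)^C\,b^{12/q}.$$
*There are a smooth convex loss and a finite family of distributions with the following properties for i.i.d. data.*

*(a) Under every member of the family, $\mathbb E\|\hat\theta_N-\theta_0\|^2\le Cq/N$. With probability at least $0.99$, Assumption 1 holds with $\delta=0$ and*
$$\theta_*=\hat\theta_N,\quad\theta^{(0)}=0,\quad r_0=1,\quad\mu=1/4,\quad L=20.\tag{4}$$

*(b) For every $K$-capture scheme with budget $n$ and $b$ bits, there is a member of the family under which the probability of success for $\theta_0$ at precision*
$$\Big(\frac{q}{Hn}\Big)^{K/2}$$
*is at most $1/4$.*

The factor $b^{12/q}$ is bounded for $b\le e^q$.

The proof uses pointer chasing, an idea from communication complexity (Nisan and Wigderson, 1993). The minimizer lies at the end of a chain of nested balls. Within each ball, a weak regression signal points to the next one. The subsample is too small to identify the signal. A full-data moment can identify it, but only once the analyst knows which of exponentially many balls to examine. Each capture therefore advances one step along the chain.

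## 4 Sample size determination

Consider the requirement $P(\|\hat\theta-\theta_*\|\le d)\ge1-a$, where $\delta\le d\le r_0$ and $d>0$. Under Assumption 1, Theorem 2 meets it with
$$n=C(L/\mu)^2\,q\Lambda^5K\log(6K/a)\,(r_0/d)^{2/K}.$$

The case of most interest is full-data precision, $d=\sqrt{q/N}$. Call a pair $(\ell,P)$ *admissible* if, with probability at least $0.99$, Assumption 1 holds with (4) and $\delta=\sqrt{q/N}$.

Let $n_K^*$ be the least integer $n\ge q$ with the following property. For every convex loss $\ell$, some $K$-capture scheme with budget $n$ and $b$ bits succeeds at precision $\sqrt{q/N}$ for $\hat\theta_N$, with probability at least $0.9$, under every $P$ for which $(\ell,P)$ is admissible.

**Theorem 5.** *There are absolute constants $C_0$ and $C$ such that, for $N\ge\max(q,3)$, $K\ge1$ and $C_0q\log N\le b\le(C_0\log N)^q$,*
$$\frac{1}{(2K\log N)^C}\ \le\ \frac{n_K^*}{q(N/q)^{1/K}}\ \le\ CK\log(2K)\log^5(2q).$$

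Up to logarithmic factors, one capture needs $N$ records, two need $\sqrt{qN}$, and three need $q^{2/3}N^{1/3}$.

## 5 Discussion

When the auxiliary function and the plan are updated together, auxiliary information changes the convergence rate for every convex loss satisfying Assumption 1. The resulting exponent $K/2$ is optimal over this class, and so is the dependence on dimension, up to logarithms.

The results have several limits.

- The upper bound needs bounds on the curvature and on the initial error. It uses the mean score linearly, and we have not analyzed an empirical likelihood version.
- The lower bound is a worst case over losses. Its records have very many coordinates, and its Hessians have no uniform modulus of continuity. Special losses can be easier: least squares is solved by $O(q^2)$ moments.
- Both $\pi_k$ and $h_k$ are fixed during a capture. Thus $K$ counts rounds of adaptation, and rules that are updated record by record lie outside the model.
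- The logarithmic factors have not been optimized.

## Supplementary material

### S1 Proof of Theorem 1

We use symmetrization, Gaussian concentration and two standard chaining facts (Ledoux and Talagrand, 1991; Vershynin, 2018).

- *Dual Sudakov inequality.* Let $|\cdot|$ be a seminorm and $\Gamma\sim\mathcal N(0,I_q)$. A Euclidean ball of radius $\rho$ has $|\cdot|$-metric entropy at most $C(\rho\,\mathbb E|\Gamma|/s)^2$ at scale $s$.
- *Dudley's inequality.* For a process with sub-Gaussian increments, the $L^u$ norm of the largest increment is at most $C$ times the sum of the entropy integral and $\sqrt u$ times the diameter.

The way they are combined follows the pattern of Rudelson (1999) and Jambulapati et al. (2023a,b). Step 1 replaces the assumptions that those papers make on the summands.

Replace $f_i(x)$ by $f_i(rx)/(Ar^2)$, so that $A=r=1$. The hypothesis gives $N^{-1}\sum_i w_i\le\Lambda$, and hence $\sum_i\pi_i\le n_0$. By convexity, $\bar f\le1$ on the unit ball.

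If $w_i=0$, then $f_i$ vanishes on the unit ball. Records with $\pi_i=1$ contribute no error. Let $\mathcal I=\{i:0<\pi_i<1\}$ and $\phi_i=f_i/w_i$. On the unit ball,
$$\hat f-\bar f=\frac{\Lambda}{n_0}\sum_{i\in\mathcal I}(D_i-\pi_i)\phi_i .\tag{5}$$
Also, $\mathbb E\phi_i(tU)\le t^2$ for every $t\in\mathcal T$.

**Step 1: a seminorm for each record.** Fix $i\in\mathcal I$. Consider all pairs $(v,\beta)$ with $v\in\partial\phi_i(x)$ and $\beta=v^\top x-\phi_i(x)$, for some $\|x\|\le1$. They include $(0,0)$. Every pair satisfies
$$0\le\beta\le\|v\|,\qquad \phi_i(y)\ge(v^\top y)_+-\beta\quad\text{for all }y .$$
Since $\mathbb E(U_1)_+\ge(2\pi q)^{-1/2}$ and $T\ge6\sqrt q$, taking $y=TU$ gives $\beta\le\|v\|\le T^2$.

For $t\in\mathcal T$, let $S_t(y)$ be the supremum of $v^\top y$ over pairs with $\beta\le t^2$. Then $\phi_i(tU)\ge tS_t(U)-t^2$, so $\mathbb ES_t(U)\le2t$. It follows that $\mathbb ES_t(\Gamma)\le2t\sqrt q$.

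Each $v$ in this supremum satisfies $\|v\|/\sqrt{2\pi}=\mathbb E(v^\top\Gamma)_+\le\mathbb ES_t(\Gamma)$. Thus $S_t/t$ is $C\sqrt q$-Lipschitz. Define the seminorm
$$|y|_i=\max_{t\in\mathcal T}\ \max\{S_t(y),S_t(-y)\}/t .$$
Gaussian concentration, applied to these $2\Lambda$ functions, gives
$$|y|_i\le C\sqrt q\,\|y\|,\qquad \big(\mathbb E|\Gamma|_i^{2\Lambda}\big)^{1/(2\Lambda)}\le C\sqrt{q\Lambda}.\tag{6}$$

At each $x$ in the unit ball, choose a subgradient and let $\beta_i(x)$ be the corresponding value of $\beta$. Let $t_i(x)$ be the least $t\in\mathcal T$ with $\beta_i(x)\le t^2$. The subgradient inequality gives, for $x,x'$ in the unit ball and $\eta>0$,
$$|\phi_i(x)-\phi_i(x')|\le|x-x'|_i\max\{t_i(x),t_i(x')\},\tag{7}$$
$$t_i(x)^2\le1+4\beta_i(x)\le1+4\eta^{-1}\phi_i((1+\eta)x).\tag{8}$$

**Step 2: chaining.** For $j\ge1$, let $B_j$ be the ball of radius $1-2^{-j}$ about the origin. Condition on $S=\{i\in\mathcal I:D_i=1\}$. The case of empty $S$ is trivial. Otherwise put
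$$Y_j=\sup_{x\in B_j}\sum_{i\in S}t_i(x)^2,\qquad |y|_S=\Big(\frac1{|S|}\sum_{i\in S}|y|_i^{2\Lambda}\Big)^{1/(2\Lambda)} .$$
For $x,x'\in B_j$, let $\tau_i=\max\{t_i(x),t_i(x')\}^2\in[1,T^2]$. By (7), Jensen's inequality and $T^{2/\Lambda}\le4$,
$$\sum_{i\in S}\{\phi_i(x)-\phi_i(x')\}^2\le\Big(\sum_{S}\tau_i\Big)\Big(\frac{\sum_S\tau_i|x-x'|_i^{2\Lambda}}{\sum_S\tau_i}\Big)^{1/\Lambda}\le8Y_j|x-x'|_S^2 .$$

By (6), a Euclidean ball of radius $\rho$ has $|\cdot|_S$-diameter at most $C\rho\sqrt q$. By a volume bound and the dual Sudakov inequality, its metric entropy at scale $s$ is at most
$$\min\big\{q\log(1+C\rho\sqrt q/s),\ C\rho^2q\Lambda/s^2\big\}.$$
Use the first bound for $s\le\rho$ and the second for $s>\rho$. The entropy integral is then at most $C\rho\sqrt{q\Lambda^3}$.

Define
$$y_j=\Big\|\sup_{B_j}\frac1{n_0}\sum_{i\in S}\phi_i\Big\|_{L^u}.$$
Apply (8) with $\eta=2^{-j-1}$, noting that $(1+\eta)B_j\subset B_{j+1}$. The $L^u$ norm of $|S|$ is at most $Cn_0$, because $u\le n_0$. Hence $\|Y_j\|_{L^u}\le Cn_0(1+2^jy_{j+1})$.

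Symmetrization and Dudley's inequality now give, for $x_0\in B_j$,
$$\Big\|\sup_{x\in B_j,\ \|x-x_0\|\le\rho}\Big|\frac1{n_0}\sum_{i\in\mathcal I}(D_i-\pi_i)\{\phi_i(x)-\phi_i(x_0)\}\Big|\Big\|_{L^u}\le\rho\,\varepsilon_*\sqrt{1+2^jy_{j+1}},\tag{9}$$
where $\varepsilon_*=C\sqrt{q\Lambda^3u/n_0}\le1$.

**Step 3: closing the recursion.** On the unit ball, $n_0^{-1}\sum_{\mathcal I}\pi_i\phi_i\le1$. Taking $x_0=0$ and $\rho=1$ in (9) gives
$$y_j\le1+\sqrt{1+2^jy_{j+1}} .$$
The $y_j$ are bounded, since there are finitely many records. Therefore $y_*=\sup_j2^{-j}y_j$ is finite and satisfies $y_*\le1+\sqrt{2y_*}$. This gives $y_*\le4$.

Finally, use (9) with $j=1$, identity (5) and Markov's inequality for the $u$th moment. Undoing the scaling proves the theorem. ∎

### S2 Proof of Theorem 2

Let $u=\log(6K/a)$ and $F=R_N-R_N(\theta_*)$. Suppose inductively that $\tilde\theta=\theta^{(k-1)}$ is within $s=\rho_{k-1}$ of $\theta_*$.

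By convexity, $F(\theta)\le L\max(\|\theta-\theta_*\|,\delta)^2$ within distance $50\sqrt q\,r_0$ of $\theta_*$. Also $F(\tilde\theta)\ge-F(2\theta_*-\tilde\theta)\ge-Ls^2$. For $4s\le\|x\|\le4Ts$, it follows that
$$\bar f(x)\le\bar f(x)+\bar f(-x)=F(\tilde\theta+x)+F(\tilde\theta-x)-2F(\tilde\theta)\le2L(\|x\|+s)^2+2Ls^2\le4L\|x\|^2 .$$

Theorem 1 therefore applies with $x_0=\theta_*-\tilde\theta$ and $\rho=\rho_k\le s$. By (3), with probability at least $1-e^{-u}$,
$$\sup_{\|\theta-\theta_*\|\le\rho_k}|\hat R(\theta)-\hat R(\theta_*)-F(\theta)|\le\frac{\mu\gamma\rho_{k-1}\rho_k}{4}\le\frac{\mu\rho_k^2}{4}.\tag{10}$$
On the sphere $\|\theta-\theta_*\|=\rho_k$, we then have $\hat R(\theta)-\hat R(\theta_*)\ge3\mu\rho_k^2/4$. By convexity, $\hat R$ has minimizers and they all lie inside this sphere.

By Chernoff's bound, the capture contains more than $2n_0=n/K$ records with probability at most $e^{-n_0/3}\le e^{-u}$. A union bound over the captures proves the first claim.

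For finite precision, round each coordinate of each $g_i$ to a multiple of $\mu\rho_k/\sqrt q$ when computing the total. This changes $\bar g$ by at most $\mu\rho_k/2$ in norm, so the difference on the sphere remains positive.

For $\|x\|=s$, we have $\bar g^\top x\le F(\tilde\theta+x)-F(\tilde\theta)\le5Ls^2$. Thus $\|\bar g\|\le5Ls$. Each integer total therefore has absolute value at most $6N\sqrt qL/(\mu\gamma)$, and is determined by its residue modulo any integer exceeding twice this bound. This gives the stated number of bits. ∎

### S3 Proof of Theorem 3

**(a)** Choose $m\to\infty$ so slowly that $m^{3K}n^{-K/2}\sqrt N\to0$ and $m^4/\sqrt n\to0$. Set
$$r_0=m/\sqrt n,\quad\delta=m/\sqrt N,\quad L=m,\quad\mu=a=1/m,\quad\gamma=m^3/\sqrt n .$$

We use the convexity argument of Hjort and Pollard (1993). Under Assumption 2, uniformly for $t$ in compact sets,
$$N\{R_N(\theta_0+t/\sqrt N)-R_N(\theta_0)\}=t^\top W_N+t^\top Vt/2+o_p(1),\qquad W_N=N^{-1/2}\sum_i\dot\ell(Z_i).$$
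By convexity, any point that minimizes $R_N$ to within $o_p(1/N)$ equals $\theta_0-N^{-1/2}V^{-1}W_N+o_p(N^{-1/2})$.

Let $\theta^{(0)}$ be the M-estimator from a uniform capture of expected size $n/4$. The same result, applied to this sample, shows that $\|\theta^{(0)}-\theta_0\|\le r_0$ with probability tending to one.

To verify the growth conditions, consider the scales $t=2^j\delta\le50\sqrt q\,r_0$, $j\ge0$. These tend to zero uniformly. Let
$$Q_t(x)=\{R_N(\theta_0+tx)-R_N(\theta_0)\}/t^2 .$$
For fixed $x$, its mean is $x^\top Vx/2+o(1)$ and its variance is $O(4^{-j}m^{-2})$, uniformly in $j$. Summing Chebyshev's inequality over $j$ gives $\max_t|Q_t(x)-x^\top Vx/2|\to0$ in probability.

Convexity makes this convergence uniform on $\|x\|\le2$. Hence Assumption 1 holds with $\theta_*=\theta_0$, with probability tending to one.

Apply Theorem 2 with $K-1$ captures and budget $n/2$. Condition (3) holds for large $m$. Our choices give $\gamma\rho_{K-2}=o(N^{-1/2})$ and $\mu\delta=N^{-1/2}$, and eventually $\rho_{K-1}=\delta$. Thus, in the last capture, the first bound in (10) is $o(1/N)$ on the ball of radius $\delta$ about $\theta_0$.

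With probability tending to one, this ball contains both $\hat\theta$ and $\hat\theta_N$. Therefore $R_N(\hat\theta)\le R_N(\hat\theta_N)+o_p(1/N)$, and the two estimators have the same expansion.

**(b)** Let $G(\theta)=(R_N-R)(\theta)-(R_N-R)(\theta_0)$. Symmetrization and the contraction inequality give
$$\mathbb E\sup_{\|\theta-\theta_0\|\le t}|G(\theta)|\le4t\sqrt{q/N}.$$
Summing over dyadic shells,
$$\mathbb E\sup_{\|\theta-\theta_0\|\ge\delta}\frac{|G(\theta)|}{\|\theta-\theta_0\|^2}\le\frac{16\sqrt{q/N}}{\delta}=\mu a .$$
By Markov's inequality, Assumption 1 holds with $\theta_*=\theta_0$ with probability at least $1-a$. Now apply Theorem 2. ∎

### S4 Proof of Theorem 4

**Step 1: parameters.** Put $\alpha=K+1$ and $s=K/\alpha$. For a small absolute constant $c_1$, let
$$I=\frac{c_1q}{K^4},\qquad \varepsilon^2=\frac{I}{162\,\alpha n\log(4\alpha N)}\le\frac14,$$
$$B=\alpha\{Kb\log2+\log(N+1)\}+\log(3\sqrt N)+1 .$$
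Let $1/\eta=\lceil C_1\{K^4(b+\log N)\}^{3/q}\rceil$ and $M=\eta^{-q}$. For any prescribed absolute constant $C_2$, a large enough $C_1$ ensures that
$$M\ge e^{34q},\qquad \sqrt M\ge C_2K^2(B+K\log M).\tag{11}$$
By a volume argument, the ball of radius $1/2$ contains a set $\mathcal C$ of $M$ points at mutual distances at least $\eta/2$.

**Step 2: the distributions and the loss.** Consider the tree whose nodes at level $j$ are the sequences $v\in\mathcal C^j$. A member of the family is specified by a pointer $X_v\in\mathcal C$ at every node of levels $0,\dots,K$. The pointers define a path: $v_0$ is the root, and $v_{j+1}=(v_j,X_{v_j})$.

Let $\varepsilon_0=1$ and $\varepsilon_j=\varepsilon$ for $j\ge1$. A record is $z=(j,\xi,(y_v)_{v\in\mathcal C^j})$. Its level $j$ is uniform on $\{0,\dots,K\}$, and independently $\xi\sim\mathcal N(0,I_q)$. Given these, the $y_v\in\{-1,1\}$ are independent with means $\varepsilon_j\sin(\xi^\top X_v)$.

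Let $\chi$ be a smooth radial cutoff with a fixed profile, equal to one on $\|t\|\le1/2$ and zero on $\|t\|\ge1$. Put $\Psi(\xi,t)=\sin(\xi^\top t)\chi(t)$. Direct differentiation gives an absolute $c_0\in(0,1]$ such that
$$-\tfrac12(I_q+\xi\xi^\top)\preceq c_0\nabla_t^2\Psi\preceq\tfrac12(I_q+\xi\xi^\top).\tag{12}$$

Set $\lambda_j=c_0\varepsilon_j/\alpha\le1/2$, $r_0=1$ and $r_{j+1}=\lambda_j\eta r_j/50$. We define a function $R_v$ and its minimizer $c_v$ recursively, down to level $K+1$. At the root, $R_v(\theta)=\|\theta\|^2$. For $v$ at level $j$,
$$R_{(v,x)}(\theta)=R_v(\theta)-\lambda_jr_j^2\,\chi(t)\Phi(x,t),\qquad t=\frac{\theta-c_v}{r_j},$$
where $\Phi(x,t)=\mathbb E\{\sin(\xi^\top x)\sin(\xi^\top t)\}$. By (12), each step changes the Hessian by at most $1/\alpha$ in norm. Hence $I_q\preceq\nabla^2R_v\preceq3I_q$ for every $v$.

Since $\nabla_t\Phi(x,0)=xe^{-\|x\|^2/2}$, strong convexity gives
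$$\|c_{(v,x)}-c_v\|\le\lambda_jr_j/2\le r_j/4 .$$
For $\|x\|\le1/2$ and $\|t\|\le1/4$,
$$\nabla_x\nabla_t\Phi=\tfrac12\sum_\pm\{I_q-(x\pm t)(x\pm t)^\top\}e^{-\|x\pm t\|^2/2}\succeq0.3\,I_q .$$
Thus $\|\nabla R_{(v,x')}(c_{(v,x)})\|\ge0.3\lambda_jr_j\|x-x'\|$. The upper Hessian bound now gives, for $x\ne x'$,
$$\|c_{(v,x)}-c_{(v,x')}\|\ge\lambda_j\eta r_j/20>2r_{j+1}.$$
Consequently the closed balls of radius $r_j$ about the level-$j$ centers are disjoint, and each lies in the interior of its parent's ball.

Define
$$\ell(z,\theta)=\tfrac12\|\theta\|^2+\tfrac12(\xi^\top\theta)^2-c_0r_j^2\sum_{v\in\mathcal C^j}y_v\,\Psi\Big(\xi,\frac{\theta-c_v}{r_j}\Big).$$
The centers depend only on the node labels, so this loss does not depend on the pointers. By disjointness and (12), its Hessian lies between $\frac12(I_q+\xi\xi^\top)$ and $\frac32(I_q+\xi\xi^\top)$.

Near $c_{v_{K+1}}$, the population risk equals $R_{v_{K+1}}$. Therefore $\theta_0=c_{v_{K+1}}$, and any estimate within $r_{K+1}$ of $\theta_0$ identifies $v_{K+1}$. Moreover,
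$$r_{K+1}=\Big(\frac{c_0\eta}{50\alpha}\Big)^{K+1}\varepsilon^K\ge\Big(\frac{c\,\eta^2\varepsilon}{K}\Big)^K\ge\Big(\frac q{Hn}\Big)^{K/2}.\tag{13}$$

**Step 3: part (a).** Since $N\ge\max(q,3)$, the standard bound on the norm of a Gaussian matrix gives $\|N^{-1}\sum_i\xi_i\xi_i^\top\|\le25$ with probability at least $0.99$. On this event, $\frac12I_q\preceq\nabla^2R_N\preceq39I_q$.

Outside the unit ball all the perturbations vanish and $\nabla R_N\ne0$. Hence $\|\hat\theta_N\|\le1$, and (4) follows.

Finally, $\nabla\ell(Z,\theta_0)$ has mean zero and second moment at most $Cq$. The lower Hessian bound holds for every dataset, so $\mathbb E\|\hat\theta_N-\theta_0\|^2\le Cq/N$.

**Step 4: the analyst's information.** Draw the pointers independently and uniformly from $\mathcal C$. It suffices to bound the average success probability, so we may fix the analyst's private randomness.

Attach $K$ independent uniform marks to each record. The record is sampled in capture $k$ if its $k$th mark is at most $\pi_k(z)$. We give the analyst the following additional information:

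- initially, the number of records at each level;
- in each capture, the total of $h_k$ separately for each level;
- all the marks of every sampled record.

Let $\mathcal H_k$ be the history after capture $k$. Let $E_k$ be the event that at most $n$ distinct records have been sampled by then.

Call the pointers and marked records of level $j$ *block $j$*. The blocks are independent given $\mathcal H_0$. In each capture, every block reveals a function of itself and the previous history. Induction therefore gives two facts:

- the blocks are independent given $\mathcal H_k$;
- the law of a block given $\mathcal H_{k+1}$ depends only on $\mathcal H_k$ and on what that block reveals in capture $k+1$.

For a node $w$ at level $j\le K$, define
$$p_w(x)=M\,P(X_w=x\mid\mathcal H_j),\qquad G_w=p_w(X_w).$$
We choose versions for which $p_w/M$ is a probability vector at every possible history.

**Lemma.** *For every fixed set $W$ of $m$ nodes at a level $j\in\{1,\dots,K\}$,*
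$$\mathbb E\Big[1_{E_j}\prod_{w\in W}G_w^{\,s}\Big]\le e^{B+mI}.$$

*Proof.* The level counts and the totals together take at most $(N+1)^\alpha2^{\alpha Kb}$ values. For each value, consider the modified scheme that always uses this value in place of the true counts and totals, extended arbitrarily to impossible histories. The expectation in the lemma is at most the sum of the corresponding expectations for the modified schemes.

Next replace the $N$ marked records by a Poisson process with mean count $N$. This costs a factor of at most $3\sqrt N$, because the count equals $N$ with probability at least $1/(3\sqrt N)$. It remains to bound each resulting expectation by $e^{1+mI}$.

Fix a modified scheme and the pointers outside $W$. The scheme observes the Poisson process on successive disjoint regions, each determined by the earlier observations. Let $\mathcal A$ be their union after capture $j$, and let $n'$ be the number of points observed.

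Let $P^\circ$ be the record law in which the $y_w$, $w\in W$, are fair signs. The true law has density
$$\varrho=\prod_{w\in W}\{1+\varepsilon y_w\sin(\xi^\top X_w)\}$$
with respect to $P^\circ$ on level $j$, and $\varrho=1$ on the other levels.

Given $\xi$, the logarithms of the factors are independent under $P^\circ$. Each has mean in $[-\varepsilon^2,0]$ and half-range at most $1.1\varepsilon$. With $\sigma^2=m\varepsilon^2$, Hoeffding's lemma gives
$$\mathbb E^\circ e^{t|\log\varrho|}\le2e^{2t^2\sigma^2}\qquad(t\ge1).\tag{14}$$

Choose
$$t=\max\{2\alpha,\sqrt{\log(4\alpha N)}/\sigma\},\qquad\tau=9t\sigma^2,\qquad\kappa=\min(2\alpha\tau,2\alpha^2\tau^2).$$
In either case of the maximum, $\kappa\le162\alpha^2\sigma^2\log(4\alpha N)$. Thus $\kappa n/\alpha\le mI$.

As a reference, use the Poisson process with intensity $\nu=e^{-\tau}NP^\circ$ and uniform marks. This intensity does not depend on the pointers in $W$. With $\varrho'=e^\tau\varrho$, the likelihood ratio of the observations is
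$$\mathcal L=\exp\Big\{-\int_{\mathcal A}(\varrho'-1)\,d\nu\Big\}\prod_{z\text{ observed}}\varrho'(z).$$
Let $\zeta=e^{-\kappa}(\varrho')^\alpha-1-\alpha(\varrho'-1)$. The Poisson exponential formula, applied conditionally to each successive region, gives
$$\mathbb E_\nu\Big[\mathcal L^\alpha\exp\Big(-\kappa n'-\int_{\mathcal A}\zeta\,d\nu\Big)\Big]=1.\tag{15}$$

We claim that $\int\zeta_+\,d\nu\le1$. If $|\log\varrho|\le\tau$, then $x=\alpha\log\varrho'$ lies in $[0,2\alpha\tau]$. Since $x-\log(1+x)\le\min(x,x^2/2)\le\kappa$, we get
$$e^{x-\kappa}\le1+x\le1+\alpha(\varrho'-1),$$
and so $\zeta\le0$. If $|\log\varrho|>\tau$, then
$$\zeta\le2\alpha e^{2\alpha|\log\varrho|}\le2\alpha e^{2t|\log\varrho|-t\tau}.$$
By (14), $\int\zeta_+\,d\nu\le4\alpha Ne^{8t^2\sigma^2-t\tau}=4\alpha Ne^{-t^2\sigma^2}\le1$, as claimed.

It follows from (15) that $\mathbb E_\nu(\mathcal L^\alpha1_{E_j})\le e^{1+\kappa n}$. By Hölder's inequality,
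$$\mathbb E_\nu\Big[\mathcal L\,1_{E_j}\prod_{w\in W}p_w(X_w)^s\Big]\le e^{1+mI}\Big\{\mathbb E_\nu\prod_{w\in W}p_w(X_w)\Big\}^s .$$
The quantity in braces averages to one over the pointers in $W$. Jensen's inequality completes the proof. ∎

**Step 5: one level per capture.** We choose thresholds $\Delta_j\ge0$ below. Call a level-$j$ node $w$ *exposed* if $G_w>e^{\Delta_j}$. The root is not exposed, because $G_{v_0}=1$.

For $0\le k<K$, put $m_k=\lceil Me^{-\Delta_k}/(16K)\rceil$. Let $J_k$ be the number of exposed children of $v_k$.

The set of exposed nodes at level $k+1$ is a function of $\mathcal H_k$ and block $k+1$. Condition on these and on $v_k$. By independence of the blocks, $X_{v_k}$ still has law $p_{v_k}/M$. Therefore
$$P(v_k\text{ not exposed},\ J_k<m_k,\ v_{k+1}\text{ exposed})\le\frac{(m_k-1)e^{\Delta_k}}{M}\le\frac1{16K}.\tag{16}$$

We now choose the thresholds so that $e^{\Delta_K}\le\sqrt M$ and
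$$P(E_{k+1},\ J_k\ge m_k)\le\frac1{16K}.\tag{17}$$

*Case $q\ge K^2$.* Let $\Delta_0=0$ and
$$s\Delta_{k+1}=\Delta_k+I+\log(16K)+2 .$$
Then $\Delta_K\le eK\{I+\log(16K)+2\}\le17q\le\frac12\log M$.

The number of sets of $m_k$ siblings at level $k+1$ is at most $M^K(16eKe^{\Delta_k})^{m_k}$. By the lemma and Markov's inequality, the probability that $E_{k+1}$ holds and all nodes of a given set are exposed is at most $\exp\{B+m_k(I-s\Delta_{k+1})\}$.

The left side of (17) is thus at most $M^Ke^{B-m_k}$. Since $m_k\ge\sqrt M/(16K)$, condition (11) gives (17).

*Case $q<K^2$.* Take $\Delta_j=2$ for every $j$. For a node $w$ at level $k+1$,
$$\mathbb E(\log G_w\mid\mathcal H_{k+1})=\frac1M\sum_x\{p_w(x)\log p_w(x)-p_w(x)+1\}\ge P(G_w>e^2\mid\mathcal H_{k+1}).$$
Further conditioning on $v_k$ changes neither side, and $E_{k+1}$ is determined by $\mathcal H_{k+1}$.

Apply the lemma to the $M$ children of each level-$k$ node, and sum over these nodes. Jensen's inequality then gives
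$$\mathbb E(1_{E_{k+1}}J_k)\le\mathbb E\Big[1_{E_{k+1}}\sum_{w\text{ child of }v_k}\log G_w\Big]\le\frac1s\log\big(1+M^Ke^{B+MI}\big).$$
By Markov's inequality, the left side of (17) is at most
$$32e^2K\Big\{I+\frac{1+B+K\log M}{M}\Big\}.$$
In this case $I\le c_1/K^2$. A small $c_1$ and condition (11) therefore give (17).

**Step 6: conclusion.** Summing (16) and (17) over $k$ gives $P(E_K,\ v_K\text{ exposed})\le1/8$.

Any guess of $v_{K+1}$ is a function of $\mathcal H_K$. The probability that it is correct while $v_K$ is not exposed is at most $e^{\Delta_K}/M\le1/8$.

Thus the scheme respects its budget and identifies $v_{K+1}$ with average probability at most $1/4$. Together with (13), this proves part (b). ∎

### S5 Proof of Theorem 5

For the upper bound, apply Theorem 2 with $a=0.05$ and $\gamma=(q/N)^{1/(2K)}$. It uses at most $C_0q\log N$ bits per capture. Under every admissible pair it succeeds with probability at least $0.99\times0.95>0.9$.

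For the lower bound, take $n=n_K^*$ in Theorem 4. By part (a), the resulting pairs are admissible. By the definition of $n_K^*$ and Markov's inequality, some scheme therefore succeeds for $\theta_0$ at precision $C\sqrt{q/N}$, with probability at least $0.8$, under every member of the family.

Part (b) now forces
$$C\sqrt{q/N}>\{q/(Hn)\}^{K/2}.$$
Since $b^{12/q}\le(C_0\log N)^{12}$, rearranging gives the claim. ∎
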